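# Learning Stationary Equilibria of Stochastic Games at Nearly Parametric Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of stationary Nash equilibria in discounted general-sum stochastic games whose transition mechanism is known and whose random input is accessible only through data. With one decision maker, the Bellman operator is a contraction, and a sample size logarithmic in the number of states suffices. Equilibrium equations have no such property, and we show that solving the empirical game can require a sample size linear in the number of states. Our main result is that this cost is avoidable. For discount factor $\alpha$, an $\epsilon$-equilibrium can be learned from $(1-\alpha)^{-3}\epsilon^{-2}\exp(O(\ell^{3/4}))$ samples, where $\ell$ is logarithmic in the size of the game. This matches the single-agent lower bound up to a subpolynomial factor. For Lipschitz games with continuous states and actions, we obtain the rate $n^{-1/2+o(1)}$ in every fixed dimension. The proofs rest on a pinning theorem that conditions on a carefully chosen summary of the data. The results are statistical, and the estimator is not computationally efficient.

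## 1 Introduction

Stochastic games [1] are a standard model of dynamic competition, with applications to industry dynamics [2], supply chains and shared resources. In many such systems, the state evolves according to

$$X_{t+1}=f(X_t,A_t,W_t).\tag{1.1}$$

Here $A_t$ collects the actions of all players, and $\{W_t\}$ is an i.i.d. sequence of inputs, such as demands or cost shocks. The function $f$ is fixed by the rules of the system, while the law $\mu$ of the inputs must be learned.

One observation of $W$ can be replayed at every state and action, so the sample size should barely depend on the size of the system. For a single decision maker this is true. By contraction, the empirical Bellman operator only needs to be accurate at the true value function, which does not depend on the data.

With several players, the usual solution concept is a stationary, or Markov perfect, equilibrium [3], and this argument fails. An equilibrium of the estimated game need not be near any equilibrium of the true game. The estimated model must therefore be accurate at *its own* value functions, and these can encode the entire data set. Uniform convergence over all value functions costs a factor $|\mathbb X|$, the number of states. Leave-one-out arguments over state-action pairs do not apply, because all pairs share the same samples.

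Stationary equilibria are known to be computationally harder than optimal policies [4, 5]. We ask whether they are also statistically harder: must the sample size grow polynomially with the number of states?

We show that it need not. Table 1 summarizes the results, with $\beta=(1-\alpha)^{-1}$ and failure probability $\eta$.

**Table 1.** Number of input samples for learning a stationary $\epsilon$-equilibrium.

| Spaces | Estimator | Sample size | Result |
|---|---|---|---|
| Finite | Self-consistent | $\beta^3\epsilon^{-2}\exp(O(\ell^{3/4}))$ | Theorem 3 |
| Continuous, fixed dimension | Self-consistent | $\epsilon^{-2-o(1)}$ | Theorem 4 |
| Finite | Any | $\Omega(\beta^3\epsilon^{-2}\log(\lvert\mathbb X\rvert/\eta))$ | Theorem 5 |
| Finite | Plug-in | $\Omega(\lvert\mathbb X\rvert)$ for constant $\alpha,\epsilon$ | Theorem 6 |

These bounds determine the polynomial order of the sample complexity in the horizon, the accuracy and the size of the game. They do not decide whether the remaining subpolynomial factor can be made polylogarithmic.

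Our approach is Bayesian. We seek a summary of the data, given which *every* bounded linear statistic of the transition kernel has a concentrated posterior. It then does not matter which value functions the estimated game produces. The raw data do not have this property. We construct a summary that does, by retaining only information on which independent batches agree. The minimax theorem then removes the prior.

### 1.1 Literature Review

For single-agent systems of the form (1.1), Wang et al. [6] obtain parametric rates for robust control in continuous spaces, by reducing the estimation error to a one-step error at the true value function. Wan et al. [7] and Pla et al. [8] give regret and PAC bounds for related models with exogenous inputs.

Under a generative model, different state-action pairs are sampled independently. The rate $\beta^3\epsilon^{-2}$ per pair is known in that setting for Markov decision processes [9, 10] and zero-sum games [11]. Subramanian et al. [12] study the plug-in estimator for general-sum games under the same sampling. Theorem 6 shows that the plug-in estimator fails when the samples are shared. We know of no earlier bound for stationary equilibria under shared samples that is subpolynomial in $|\mathbb X|$.

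Our problem is also related to adaptive data analysis. For many queries, the general mechanisms in that area pay the square root of the description length of a sample [13, 14], which here is about $\sqrt{|\mathbb X||\mathbb A|}$. Elder [15] introduced a Bayesian formulation and used error-correcting codes to show that posteriors can fail to concentrate.

On the technical side, we use the pinning lemma of Montanari [16] and Raghavendra and Tan [17]. Our potential function is the information bottleneck functional [18], which vanishes exactly when a strong data processing inequality holds [19]. We also use a relaxation of the Gács–Körner common part [20], in the spirit of [21].

### Remarks on Paper Organization

Section 2 formulates the game and reduces equilibrium learning to a one-step condition. Section 3 states the pinning theorem and the estimation result that follows from it. Sections 4 and 5 give the upper and lower bounds. All proofs are in the appendices.

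## 2 Stochastic Game Framework

We write $\mu[g]=\int g\,d\mu$. Logarithms are natural unless a base is shown. The letter $C$ denotes a universal constant that may change between statements.

### 2.1 Strategies and Equilibrium Gap

There are $N$ players, a state space $\mathbb X$, a joint action space $\mathbb A=\prod_i\mathbb A_i$, and an arbitrary measurable input space $\mathbb W$. The transition function $f$ and the rewards $r_i:\mathbb X\times\mathbb A\times\mathbb W\to[0,1]$ are measurable and known. The discount factor is $\alpha\in(0,1)$.

In each period, the players observe the state and act simultaneously. Then $W_t\sim\mu$ is drawn, independently of the past. A *stationary profile* $\pi$ specifies a distribution $\pi_i(\cdot|x)$ on $\mathbb A_i$ for each player and state, and the players randomize independently. The value to player $i$ is

$$v_i^\pi(x)=E_x^\pi\sum_{t\ge0}\alpha^t r_i(X_t,A_t,W_t).$$

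**Definition 1 (Equilibrium gap).** The gap of a stationary profile $\pi$ is

$$\operatorname{gap}_\mu(\pi)=\max_i\ \sup_{x}\ \sup_{\pi_i'}\big[v_i^{(\pi_i',\pi_{-i})}(x)-v_i^\pi(x)\big],$$

where $\pi_i'$ ranges over all history-dependent strategies. We call $\pi$ an *$\epsilon$-equilibrium* if $\operatorname{gap}_\mu(\pi)\le\epsilon$.

### 2.2 Equilibrium Equations and Verification

Consider functions $\tilde r_i:\mathbb X\times\mathbb A\to[0,1]$, $c_i:\mathbb X\times\mathbb A\to[0,\beta]$ and $u_i:\mathbb X\to[0,\beta]$. Put $q_i=\tilde r_i+\alpha c_i$. The equilibrium equations are

$$u_i(x)=E_{a\sim\pi(\cdot|x)}\,q_i(x,a)\ \ge\ E_{a_{-i}\sim\pi_{-i}(\cdot|x)}\,q_i(x,a_i',a_{-i})\qquad\text{for all }i,x,a_i'.\tag{2.1}$$

We use Fink's theorem [3] in the following form. If $\mathbb X$ and $\mathbb A$ are finite, then for any rewards $\tilde r_i$ and any transition kernel $\tilde p$, there exist $\pi$ and $(u_i)$ satisfying (2.1) with $c_i(x,a)=\tilde p_{x,a}[u_i]$.

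**Proposition 1.** *Let $0<\kappa\le1/2$, and let measurable $\pi,u_i,c_i,\tilde r_i$ satisfy (2.1). Suppose that for all $i,x,a$, the function $e=u_i(f(x,a,\cdot))-c_i(x,a)$ and the rewards satisfy*

$$|\mu[e]|\le\kappa\big(\beta^{-1}\mu[e^2]+1\big),\qquad |\mu[r_i(x,a,\cdot)]-\tilde r_i(x,a)|\le\kappa.\tag{2.2}$$

*Then $\operatorname{gap}_\mu(\pi)\le6\kappa\beta$.*

This is a form of the total variance argument of [9]. The difficulty lies in establishing (2.2), since $u_i$ is computed from the estimated kernel.

## 3 Pinning and Self-Consistent Estimation

### 3.1 A Pinning Theorem for Summaries

Let $\Theta$ be a parameter with a prior $\Pi$ on a finite set. Given $\Theta$, let $S_1,S_2,\ldots$ be i.i.d. on a finite alphabet $\mathbb S$. Fix $d\ge1$ with $\log|\mathbb S|\le d$.

A *channel* is a finitely valued random variable $Y$, specified by its conditional law given $\Theta$. An *$n$-sample statistic* is a finitely valued randomized function $Z$ of $n$ samples. The function may depend on $\Pi$ but not on $\Theta$. Every statistic is a channel. We write $\Pi_Z$ for the posterior given $Z$.

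**Definition 2 (Residual information).** Let $\tilde S^m$ denote $m$ samples that are conditionally independent of $Y$ given $\Theta$. Define

$$\operatorname{val}_m(Y)=I(Y;\tilde S^m)-\tfrac14 I(Y;\Theta),\qquad \Psi_m(\Pi)=\sup_Y\operatorname{val}_m(Y),$$

where $I$ is mutual information and the supremum is over all channels.

Clearly $0\le\Psi_m\le md$. A small value of $\Psi_1$ means that one sample cannot reliably answer any question about $\Theta$ whose answer is still uncertain.

**Theorem 1 (Pinning by a summary).** *For every prior $\Pi$ and every $\psi\in(0,1]$, there is an $n$-sample statistic $Z$ with*

$$E\,\Psi_1(\Pi_Z)\le\psi,\qquad n\le\exp\big(C\log^{3/4}(2d/\psi)\big).$$

*Remark.* Discarding information is necessary, as a variant of the example in [15] shows. For $k=0,\ldots,k_0$, let $\theta_k$ be independent and uniform on $\mathbb F_2^{k+1}$. For each $k$, let a sample contain $(v,\langle\theta_k,v\rangle)$ for an independent uniform $v$. Then $d=O(k_0^2)$. After $k$ raw samples, with probability at least $1/2$, exactly two values of $\theta_k$ remain. One further sample distinguishes them with probability $1/2$, so $\Psi_1\ge\frac14\log2$. Conditioning on raw data therefore needs $\Omega(\sqrt d)$ samples.

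### 3.2 Self-Consistent Estimation

We now drop the prior. Let $\mu$ be an unknown law on $[K]^J$, with marginals $p_1,\ldots,p_J$. The coordinates may be arbitrarily dependent. A *model* is a tuple $\tilde p=(\tilde p_1,\ldots,\tilde p_J)$ of distributions on $[K]$.

A *query rule* $\mathcal G$ assigns to each model $\tilde p$ a list of at most $M$ pairs $(j,g)$, where $j\in[J]$, $g:[K]\to[-1,1]$ and $\tilde p_j[g]=0$. We assume no regularity of $\mathcal G$.

**Theorem 2 (Self-consistent estimation).** *Let $\kappa,\sigma\in(0,1]$ and $\eta\in(0,1/2]$, and put*

$$\ell=\log\frac{JKM}{\eta}+\log\log\frac3{\kappa\sigma}.$$

*For every query rule $\mathcal G$, there is a randomized estimator $\tilde p$ that uses at most $\kappa^{-2}\sigma^{-1}\exp(C\ell^{3/4})$ samples and has the following property. For every $\mu$, with probability at least $1-\eta$,*

$$|p_j[g]|\le\kappa\big(p_j[g^2]+\sigma\big)\qquad\text{for all }(j,g)\in\mathcal G(\tilde p).\tag{3.1}$$

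Thus the estimated model is accurate on the queries that it generates itself. Up to the subpolynomial factor, the sample size is the one that Bernstein's inequality gives for a single fixed query.

## 4 Learning Stationary Equilibria: Statistical Complexity Upper Bounds

### 4.1 Data, Learning Objective, and Estimator

The learner observes $n$ i.i.d. samples from $\mu$ and must output a stationary profile $\hat\pi$ with a small gap. For finite spaces, the estimator has three steps.

1. Estimate the mean rewards from a first batch of samples.
2. For each kernel $\tilde p$, fix a solution of (2.1) with these rewards. Its centered value functions define a query rule.
3. Apply Theorem 2 to the tables $(f(x,a,W))_{x,a}$ from a second batch, and output the equilibrium attached to the resulting kernel.

### 4.2 The Finite Case

**Theorem 3 (Finite games).** *Let $\mathbb X$ and $\mathbb A$ be finite, $\epsilon\in(0,\beta]$ and $\eta\in(0,1/2]$. Put*

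$$\ell=\log\frac{N|\mathbb X||\mathbb A|}{\eta}+\log\log\frac{3\beta^2}{\epsilon}.$$

*There is an estimator $\hat\pi$ that uses*

$$n\le\frac{\beta^3}{\epsilon^2}\exp\big(C\ell^{3/4}\big)$$

*samples and, for every $\mu$, satisfies $\operatorname{gap}_\mu(\hat\pi)\le\epsilon$ with probability at least $1-\eta$.*

*Remark.* The bound does not depend on $\mathbb W$. It requires no uniqueness or stability of equilibria, and the guarantee holds at all initial states simultaneously.

### 4.3 The Continuous Case

**Assumption 1.** The sets $\mathbb X\subset[0,1]^{d_{\mathbb X}}$ and $\mathbb A_i\subset[0,1]^{d_i}$ are Borel, with $d_{\mathbb X}\ge1$ and $d_{\mathbb A}=\sum_i d_i$. For a known $L\ge1$, the following maps are $L$-Lipschitz in $(x,a)$ under the supremum norm:

1. the mean rewards $\mu[r_i(x,a,\cdot)]$;
2. the law of $f(x,a,W)$, in total variation distance.

**Theorem 4 (Continuous games).** *Let $\epsilon\in(0,\beta]$ and $\eta\in(0,1/2]$, and put*

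$$\ell=\log\frac N\eta+(d_{\mathbb X}+d_{\mathbb A})\log\frac{2L\beta^2}{\epsilon}.$$

*There is an estimator that uses at most $\beta^3\epsilon^{-2}\exp(C\ell^{3/4})$ samples and outputs an $\epsilon$-equilibrium with probability at least $1-\eta$, for every $\mu$ satisfying Assumption 1.*

With the other parameters fixed, the gap decays as $n^{-1/2+o(1)}$. The limiting exponent does not depend on the dimension, although the transition kernel is nonparametric.

## 5 Learning Stationary Equilibria: Lower Bounds

The first bound adapts the instance of [9] to our sampling model. It shows that Theorem 3 is optimal up to its subpolynomial factor.

**Theorem 5 (Minimax lower bound).** *Let $k\ge1$, $\beta\ge2$, $\epsilon\le\beta/25$ and $\eta\le1/16$. There is a one-player game with $k+1$ states and two actions in which every estimator with the guarantee of Theorem 3 needs*

$$n\ge\frac{\beta^3}{625\,\epsilon^2}\log\frac{k}{8\eta}.$$

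The second bound concerns the *plug-in estimator*, which outputs a stationary equilibrium of the game with $\mu$ replaced by the empirical measure.

**Theorem 6 (Failure of the plug-in estimator).** *For every $k\ge4$, there are a two-player game with $k+2$ states, two actions per player and $\alpha=1/2$, and a law $\mu$, with the following property. Whenever $1\le n\le k/4$, every plug-in equilibrium has gap at least $1/8$, with probability one.*

## A Proofs for Section 2

### A.1 Proof of Proposition 1

Let $\varphi(v)=v-\kappa v^2/\beta$. On $[0,\beta]$, this function is concave and $0\le\varphi'\le1$.

Fix $i,x,a$ and suppress them from the notation. Expanding the quadratic and using (2.2),

$$\mu[\varphi(u\circ f)]=\varphi(c)+\varphi'(c)\mu[e]-\kappa\beta^{-1}\mu[e^2]\le\varphi(c)+\kappa.$$

Since $q=(1-\alpha)(\beta\tilde r)+\alpha c$, we have $q\in[0,\beta]$. By convexity, $q^2\le\beta+\alpha c^2$. Therefore

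$$\mu[r+\alpha\varphi(u\circ f)]\le q-\kappa\alpha c^2/\beta+2\kappa\le\varphi(q)+3\kappa.\tag{A.1}$$

Fix any action of player $i$, and average (A.1) over $a_{-i}\sim\pi_{-i}(\cdot|x)$. By Jensen's inequality, the monotonicity of $\varphi$ and (2.1), the right side averages to at most $\varphi(u_i(x))+3\kappa$. Summing along a trajectory with weights $\alpha^t$ shows that every deviation satisfies

$$v_i^{(\pi_i',\pi_{-i})}\le\varphi(u_i)+3\kappa\beta\le u_i+3\kappa\beta.$$

Next, replace $(r,\tilde r,u,c)$ by $(1-r,\,1-\tilde r,\,\beta-u,\,\beta-c)$. This replaces $q$ by $\beta-q$, and it preserves both (2.2) and the equality in (2.1). Averaging (A.1) over $a\sim\pi(\cdot|x)$ and summing gives $\beta-v_i^\pi\le\beta-u_i+3\kappa\beta$. The two bounds together prove the claim. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

The proof uses two results, which are proved below. The first says that conditioning on a statistic lowers the potential by at least the value of that statistic.

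**Lemma 1.** *For every statistic $Z$, we have $E\,\Psi_m(\Pi_Z)\le\Psi_m(\Pi)-\operatorname{val}_m(Z)$.*

The second converts a channel of positive value, which may use $\Theta$ itself, into a statistic of positive value.

**Proposition 2.** *Let $\psi_*>0$. Let $s$ be a positive integer with $2^{s^2}\ge2^{11}md/\psi_*$, and put $D=2^{7s+19}$. If $\Psi_m(\Pi)\ge\psi_*$, then some $Dm$-sample statistic $Z$ satisfies*

$$\operatorname{val}_{Dm}(Z)\ge\Psi_m(\Pi)/D.$$

To prove the theorem, set

$$\lambda=\log_2(2d/\psi)\ge1,\quad \psi_*=\psi/4,\quad k=\lceil\lambda^{1/4}\rceil,\quad s=\lceil20\sqrt\lambda\rceil,\quad Q=\lceil2D^2\,2^{\lambda/k}\rceil,$$

with $D=2^{7s+19}$. Since $k\le s/10$ and $s\ge20$,

$$\log_2\big(2^{11}D^kd/\psi_*\big)=12+\lambda+k(7s+19)\le s^2.$$

Hence Proposition 2 applies, with these $s$ and $D$, to every $m\le D^k$ and every prior.

We construct statistics $Z_k,Z_{k-1},\ldots,Z_0$ and bound $e_j=E\,\Psi_{D^j}(\Pi_{Z_j})$. Take $Z_k$ to be constant, so that $e_k\le D^kd$.

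Given $Z_j$, put $m=D^{j-1}$ and $Z^{(0)}=Z_j$. For $t=0,\ldots,Q-1$, let $\Pi^{(t)}$ be the posterior given $Z^{(t)}$. If $\Psi_m(\Pi^{(t)})\ge\psi_*$, compute the statistic of Proposition 2 for the prior $\Pi^{(t)}$ on fresh samples, and append it to $Z^{(t)}$. Otherwise append nothing. Call the result $Z^{(t+1)}$.

Applying Lemma 1 conditionally on $Z^{(t)}$ gives

$$E\,\Psi_{Dm}(\Pi^{(t+1)})\le E\,\Psi_{Dm}(\Pi^{(t)})-\frac{E\,\Psi_m(\Pi^{(t)})-\psi_*}{D}.$$

Sum over $t$ and use $\Psi_{Dm}\ge0$. It follows that some deterministic $t<Q$ satisfies $E\,\Psi_m(\Pi^{(t)})\le De_j/Q+\psi_*$. Set $Z_{j-1}=Z^{(t)}$. Then

$$e_{j-1}\le(D/Q)\,e_j+\psi_*.$$

Because $D/Q\le1/2$ and $(D^2/Q)^k\le2^{-\lambda}$, we obtain

$$e_0\le(D^2/Q)^kd+2\psi_*\le\psi.$$

The statistic $Z_0$ uses at most $\sum_{j=1}^kQD^j=2^{O(ks+\lambda/k)}=2^{O(\lambda^{3/4})}$ samples. ∎

#### B.1.1 Proof of Lemma 1

Fix $\zeta>0$. For each value $z$ of $Z$, choose a channel whose value under $\Pi_z$ is at least $\Psi_m(\Pi_z)-\zeta$. Generate $Y$ from that channel when $Z=z$. The pair $(Z,Y)$ is itself a channel. By the chain rule,

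$$\Psi_m(\Pi)\ge\operatorname{val}_m(Z)+I(Y;\tilde S^m|Z)-\tfrac14I(Y;\Theta|Z)\ge\operatorname{val}_m(Z)+E\,\Psi_m(\Pi_Z)-\zeta.$$

Let $\zeta\to0$. ∎

#### B.1.2 Auxiliary Results for Proposition 2

**Lemma 2 (Approximate common part).** *Let $V,V'$ be finitely valued. There is a finitely valued randomized function $U$ of $(V,V')$ with the following property. For every finitely valued $T$ that is conditionally independent of $U$ given $(V,V')$,*

$$I(U;T)\ge\tfrac12I(U;V,V')-I(V;V'|T),\tag{B.1}$$

$$I(U;T)\ge I(T;V,V')-2\big[I(T;V|V')+I(T;V'|V)\big].\tag{B.2}$$

*Proof.* Choose $U$ to maximize

$$\Gamma(U)=I(U;V,V')-2\big[I(U;V|V')+I(U;V'|V)\big].$$

To see that a maximizer exists, regard $G=H(V,V')-2H(V|V')-2H(V'|V)$ as a continuous function of the joint law $P$. Then $\Gamma(U)=G(P)-E\,G(P(\cdot|U))$, and every representation of $P$ as a finite mixture arises from some $U$. The convex hull of the graph of $G$ is compact, so a finite mixture attains the optimum.

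A constant has $\Gamma=0$. Hence $\Gamma(U)\ge0$, that is,

$$I(U;V|V')+I(U;V'|V)\le\tfrac12I(U;V,V').\tag{B.3}$$

By conditional independence,

$$I(U;V|V',T)=H(U|V',T)-H(U|V,V')\le I(U;V|V').\tag{B.4}$$

The same inequality holds with $V,V'$ exchanged, and with $U,T$ exchanged. Consequently,

$$\begin{aligned}I(U;V,V'|T)&=I(U;V'|T)+I(U;V|V',T)\\&\le I(V;V'|T)+I(U;V'|V,T)+I(U;V|V',T)\\&\le I(V;V'|T)+\tfrac12I(U;V,V'),\end{aligned}$$

where the last line uses (B.3) and (B.4). The left side equals $I(U;V,V')-I(U;T)$, which proves (B.1).

The pair $(U,T)$ is also a competitor in the maximization, so $\Gamma((U,T))\le\Gamma(U)$. By the chain rule, this says

$$I(T;V,V'|U)\le2\big[I(T;V|V',U)+I(T;V'|V,U)\big].$$

By (B.4), removing $U$ from the conditioning can only increase the right side. The left side equals $I(T;V,V')-I(U;T)$. This proves (B.2). ∎

**Lemma 3 (Pinning lemma [16, 17]).** *Let $V,V',V_1,V_2,\ldots$ be i.i.d. given $\Theta$. For each integer $B\ge1$, there is $t\in\{0,\ldots,B-1\}$ with*

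$$I(V;V'|V_1,\ldots,V_t)\le I(V;\Theta)/B.$$

*Proof.* By exchangeability and the chain rule, these $B$ quantities sum to $I(V;V_1,\ldots,V_B)$, which is at most $I(V;\Theta)$. ∎

#### B.1.3 Proof of Proposition 2

Choose a channel $Y$ with $\operatorname{val}_m(Y)\ge\Psi_m(\Pi)/2$. Take it conditionally independent, given $\Theta$, of everything constructed below. Put $\phi_0=I(Y;\tilde S^m)$. Then

$$\phi_0\ge\Psi_m(\Pi)/2\ge\psi_*/2,\qquad I(Y;\Theta)\le4\phi_0.$$

For a statistic $V$, write $\phi(V)=I(Y;V)$ and $\chi(V)=I(V;\Theta)$. Data processing gives

$$\phi(V)\le\min\{\chi(V),\,4\phi_0\}.\tag{B.5}$$

Let $B=2^{s+9}$. Start with $V=(S_1,\ldots,S_m)$, for which $\phi(V)=\phi_0$ and $\chi(V)\le md$. At each step, let $V'$ be the same statistic computed on fresh samples with fresh randomness, and proceed as follows.

**Merge.** If $I(Y;V,V')\ge\frac76\phi(V)$, replace $V$ by $(V,V')$. This multiplies $\phi$ by at least $7/6$. By conditional independence, it multiplies $\chi$ by at most $2$.

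Otherwise, let $U$ be given by Lemma 2. By symmetry, both $I(Y;V|V')$ and $I(Y;V'|V)$ equal $I(Y;V,V')-\phi(V)$. Thus (B.2) with $T=Y$ gives

$$\phi(U)\ge\phi(V)-3\big[I(Y;V,V')-\phi(V)\big]\ge\phi(V)/2.\tag{B.6}$$

There are now two cases.

**Compress.** If $I(U;V,V')\le8\chi(V)/B$, replace $V$ by $U$. This multiplies $\phi$ by at least $1/2$. Since $\chi(U)\le I(U;V,V')$, it multiplies $\chi$ by at most $2^{-s-6}$.

**Stop.** If $I(U;V,V')>8\chi(V)/B$, output $Z=U$.

We first bound the number of steps. After $a$ merges and $b$ compressions, $V$ uses $2^{a+b}m$ samples, and

$$\phi(V)\ge(7/6)^a2^{-b}\phi_0,\qquad\chi(V)\le2^{a-(s+6)b}md.$$

Since $(7/6)^5>2$, the bound $\phi(V)\le4\phi_0$ in (B.5) implies $a\le5b+10$. The bound $\phi(V)\le\chi(V)$ then gives

$$2^{-b-1}\psi_*\le2^{10-(s+1)b}md.$$

Hence $2^{sb}\le2^{11}md/\psi_*\le2^{s^2}$. The procedure therefore stops, with $b\le s$ and $a+b\le6s+10$. Its output uses $2^{a+b+1}m\le Dm$ samples.

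It remains to bound the value of the output. Write $\Xi=I(U;V,V')$ at the final step. Let $T=(V_1,\ldots,V_t)$ be further copies of $V$, with $t$ chosen by Lemma 3. Then $T$ is a statistic of at most $B2^{a+b}m\le Dm$ fresh samples. By data processing, (B.1) and the stopping condition,

$$I(U;\tilde S^{Dm})\ge I(U;T)\ge\tfrac12\Xi-\chi(V)/B\ge\tfrac38\Xi.$$

Also $I(U;\Theta)\le\Xi$. Using (B.6), we conclude that

$$\operatorname{val}_{Dm}(U)\ge\Xi/8\ge\phi(U)/8\ge2^{-b-4}\phi_0\ge2^{-s-5}\Psi_m(\Pi)\ge\Psi_m(\Pi)/D.\qquad∎$$

### B.2 Proof of Theorem 2

Set

$$\rho=\min\Big\{\frac{\eta}{8M},\frac1K\Big\},\quad R=\Big\lceil200\log\frac1\rho\Big\rceil,\quad\omega=\frac{\kappa}{4R},\quad n_0=\Big\lceil\frac{8\log(64/\rho)}{\omega^2\sigma}\Big\rceil.$$

We use the setting of Section 3.1 with $\Theta=\mu$. One observation $S$ is the table of empirical marginals of a batch of $n_0$ samples. Its alphabet has at most $(n_0+1)^{JK}$ elements, so we take $d=JK\log(n_0+1)$.

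**Lemma 4.** *Let $\Pi$ be a finitely supported law of $\mu$ with $\Psi_1(\Pi)<\rho/2$. Let $j\in[J]$ and $g:[K]\to[-1,1]$ satisfy $\Pi(p_j[g]\le0)\ge\rho$. Then*

$$\Pi\Big(p_j[g]>\tfrac\kappa2\big(p_j[g^2]+\sigma\big)\Big)<\rho.$$

We prove the lemma below. We also use the centerpoint theorem [22]: for a probability measure on $\mathbb R^{K-1}$, there is a point such that every closed half-space containing it has mass at least $1/K$. For a finitely supported measure, any such point lies in the convex hull of the support.

**The Bayesian problem.** Fix a finitely supported prior $\Pi$. Apply Theorem 1 with $\psi=\rho\eta/8$ to obtain $Z$. Since $\log(2d/\psi)=O(\ell)$ and $n_0=O(\ell^3\kappa^{-2}\sigma^{-1})$, this can be done with a number

$$n\le\kappa^{-2}\sigma^{-1}\exp(C\ell^{3/4})$$

of original samples, where $n$ does not depend on $\Pi$. By Markov's inequality, $\Psi_1(\Pi_Z)<\rho/2$ with probability at least $1-\eta/4$.

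Let $\tilde p_j$ be a centerpoint of the law of $p_j$ under $\Pi_Z$. Given $Z$, the list $\mathcal G(\tilde p)$ is fixed. For each pair $(j,g)$ in it we have $\tilde p_j[g]=0$. Hence both $\{p_j[g]\le0\}$ and $\{p_j[g]\ge0\}$ have posterior mass at least $1/K\ge\rho$.

Apply Lemma 4 to $g$ and to $-g$, and take a union bound over the list. It follows that (3.1) holds with $\kappa/2$ in place of $\kappa$, except with probability at most $\eta/4+2M\rho\le\eta/2$.

**Removing the prior.** Let $\mathcal N$ be a finite $\tau$-net, in total variation, of the laws on $[K]^J$, where $\tau=\min\{\kappa\sigma/5,\ \eta/(2n)\}$. Say that a model *succeeds* at $\mu\in\mathcal N$ if (3.1) holds with $\kappa/2$.

A model matters only through the subset of $\mathcal N$ at which it succeeds, so we keep one model for each subset that occurs. There are also finitely many data sets of size $n$. The choice of an estimator against a choice of $\mu\in\mathcal N$ is thus a finite zero-sum game. By the Bayesian bound and von Neumann's minimax theorem, one randomized estimator succeeds with probability at least $1-\eta/2$ at every $\mu\in\mathcal N$.

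For an arbitrary $\mu$, choose $\mu^\circ\in\mathcal N$ within distance $\tau$. The two laws of the data differ by at most $n\tau\le\eta/2$ in total variation. So, with probability at least $1-\eta$ under $\mu$, the output succeeds at $\mu^\circ$. On this event, for all $(j,g)\in\mathcal G(\tilde p)$,

$$|p_j[g]|\le\tfrac\kappa2\big(p_j[g^2]+\tau+\sigma\big)+2\tau\le\kappa\big(p_j[g^2]+\sigma\big).\qquad∎$$

#### B.2.1 Proof of Lemma 4

Suppose that the conclusion fails. Define

$$\Lambda=\frac{p_j[g]}{p_j[g^2]+\sigma},\qquad F_k=\Pi(\Lambda\le2k\omega),\quad k=0,\ldots,R.$$

Since $2R\omega=\kappa/2$, every $F_k$ lies in $[\rho,1-\rho]$. Therefore $\log(F_k/(1-F_k))$ increases by at most $2\log(1/\rho)$ in total, and for some $k<R$,

$$\log\frac{F_{k+1}}{F_k}+\log\frac{1-F_k}{1-F_{k+1}}\le\frac1{100}.$$

Both terms are nonnegative, so $F_{k+1}-F_k\le\frac1{64}\min\{F_k,1-F_{k+1}\}$.

Let $t=(2k+1)\omega\le1/2$ and $Y=\mathbf 1\{\Lambda>t\}$. Put $q=\min\{\Pi(Y=0),\Pi(Y=1)\}$. Then $\rho\le q\le1/2$ and $\Pi(|\Lambda-t|<\omega)\le q/64$.

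We predict $Y$ from one observation $S$, using the sign of the empirical mean of $\xi=g-t(g^2+\sigma)$ in coordinate $j$. Write $v=p_j[g^2]+\sigma$. Then

$$p_j[\xi]=(\Lambda-t)v,\qquad\operatorname{Var}(\xi)\le3v,\qquad|\xi-p_j[\xi]|\le3.$$

When $|\Lambda-t|\ge\omega$, Bernstein's inequality bounds the probability of error by

$$\exp\Big(-\frac{n_0\omega^2v^2}{6v+2\omega v}\Big)\le\exp(-n_0\omega^2\sigma/8)\le\rho/64.$$

The overall probability of error is therefore at most $q/32$. Let $h$ be the binary entropy function. Fano's inequality gives

$$H(Y|S)\le h(q/32)\le\frac q{32}\log\frac{32e}{q}\le\frac q4\log\frac1q\le\frac{h(q)}4,$$

where the third inequality uses $q\le1/2$. Since $I(Y;\Theta)=h(q)$, we get

$$\operatorname{val}_1(Y)\ge h(q)/2\ge q/2\ge\rho/2.$$

This contradicts the assumption on $\Psi_1(\Pi)$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 3

Put $\kappa=\epsilon/(6\beta)$, $\sigma=1/\beta$, $J=|\mathbb X||\mathbb A|$, $K=|\mathbb X|$ and $M=NJ$.

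Use $\lceil2\kappa^{-2}\log(4M/\eta)\rceil$ samples to compute the empirical mean rewards. Round them down to multiples of $\kappa/2$, and call the result $\tilde r_i$. By Hoeffding's inequality, the second condition in (2.2) holds for all $i,x,a$ with probability at least $1-\eta/2$. Condition on $\tilde r$, which takes finitely many values.

For every kernel $\tilde p$, use Fink's theorem to fix a solution $(\pi,(u_i))$ of (2.1) with $c_i(x,a)=\tilde p_{x,a}[u_i]$. Let $\mathcal G(\tilde p)$ consist of the $M$ pairs

$$\Big((x,a),\ \beta^{-1}\big(u_i(\cdot)-c_i(x,a)\big)\Big).$$

Each of these functions takes values in $[-1,1]$ and has mean zero under $\tilde p_{x,a}$. So $\mathcal G$ is a query rule.

Convert each remaining sample $W$ into the table $(f(x,a,W))_{x,a}\in\mathbb X^J$, and apply Theorem 2 with failure probability $\eta/2$. Multiplying (3.1) by $\beta$ gives exactly the first condition in (2.2).

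By Proposition 1, the profile attached to the estimated kernel has gap at most $6\kappa\beta=\epsilon$, with probability at least $1-\eta$. Since $\kappa^{-2}\sigma^{-1}=36\beta^3/\epsilon^2$, the total sample size is as stated. ∎

### C.2 Proof of Theorem 4

Put $\kappa=\epsilon/(12\beta)$. Partition $\mathbb X$ and each $\mathbb A_i$ by a grid of mesh at most $\kappa/(2\beta L)$, and choose a representative in each nonempty cell. Write $[x]$ and $[a]=([a_1],\ldots,[a_N])$ for the representatives. There are at most $\lceil24L\beta^2/\epsilon\rceil^{d_{\mathbb X}+d_{\mathbb A}}$ representative pairs.

Run the construction of Appendix C.1, with this $\kappa$, on the finite game with transition function $[f(x,a,w)]$. Its sample size is as stated. Extend $\pi,u_i,c_i,\tilde r_i$ to be constant on cells. Then (2.1) holds on the original spaces, because an action enters it only through its representative.

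With probability at least $1-\eta$, condition (2.2) holds at all representative pairs. Consider moving from $([x],[a])$ to $(x,a)$. By Assumption 1, the mean rewards change by at most $\kappa/2$, and the law of the next state changes by at most $\kappa/(2\beta)$ in total variation.

As functions of the next state, both $e$ and $e^2/\beta$ have range of length at most $\beta$. Their means therefore change by at most $\kappa/2$. Hence (2.2) holds at every $(x,a)$ with $2\kappa$ in place of $\kappa$. Proposition 1 bounds the gap by $12\kappa\beta=\epsilon$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5

The states are $0,1,\ldots,k$, and state $0$ is absorbing with reward $0$. The input consists of independent bits $w_{x,a}$, for $x\in[k]$ and $a\in\{1,2\}$. At a state $x\ge1$ the reward is $1$. Action $a$ leads to state $0$ if $w_{x,a}=1$, and otherwise the state is unchanged.

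Let $\Delta=25\epsilon/\beta\le1$. At each state $x\ge1$, one action is good and has exit probability $p=1/(2\beta)$. The other has exit probability $p'=(1+\Delta)p\le1/2$.

A stationary policy that takes the bad action at $x$ with probability $y$ has value

$$\frac{\beta}{1+\alpha(1+\Delta y)/2}$$

at $x$. This falls short of the optimum by at least $\alpha\beta\Delta y/6$. For $y\ge1/2$, the shortfall is at least $\beta\Delta/24>\epsilon$. Thus an $\epsilon$-equilibrium identifies all $k$ good actions.

Choose the good actions independently and uniformly. At each state, the Kullback–Leibler divergence per sample between the two hypotheses is

$$(p'-p)\log\frac{p'(1-p)}{p(1-p')}\le\frac{(p'-p)^2}{p(1-p')}\le\frac{\Delta^2}{\beta}.$$

By the Bretagnolle–Huber inequality, the Bayes error at each state is at least $\frac14e^{-n\Delta^2/\beta}$. The $k$ testing problems are independent, so

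$$1-\eta\le\Big(1-\tfrac14e^{-n\Delta^2/\beta}\Big)^k.$$

Hence $\frac k4e^{-n\Delta^2/\beta}\le-\log(1-\eta)\le2\eta$. Rearranging gives the claim. ∎

### D.2 Proof of Theorem 6

Let $\mu$ be uniform on $\mathbb W=[k]$. The states are a root, the elements of $[k]$, and an absorbing terminal state with zero rewards.

At a state $x\in[k]$, only the action of player 1 matters, and the next state is terminal. If player 1 *bets*, the rewards are $(\mathbf 1\{w=x\},\,1)$. If player 1 *passes*, they are $(2/k,\,0)$.

At the root, only the action of player 2 matters. If player 2 *enters*, the rewards are zero and the next state is $w$. If player 2 *leaves*, the rewards are $(0,\,1/4)$ and the next state is terminal.

Let $\mathcal D\subset[k]$ be the set of observed inputs. Each element of $\mathcal D$ has empirical probability at least $1/n\ge4/k$, and every other element has empirical probability zero. In any stationary equilibrium of the empirical game, player 1 therefore bets exactly on $\mathcal D$. The empirical value of entering is then $1/2$, so player 2 enters.

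Under $\mu$, entering is worth $|\mathcal D|/(2k)\le1/8$ to player 2, while leaving is worth $1/4$. The gap is therefore at least $1/8$. ∎
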